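# Adaptive basket liquidation with a deadline: a sharp mutual fund theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse investor has to liquidate a basket of $n$ assets by a deadline. We assume that impact costs are convex and depend on the direction of trading through one quadratic form, as in the Almgren-Chriss model with cross-impact, and that volatility and liquidity vary only by scalar factors. For driftless prices we construct $k$ funds, the same for all deadlines and all concave utility functions, such that liquidating the basket adaptively with these funds is at least as good as liquidating a $\theta_k$ times larger basket with all $n$ assets. The factor $\theta_k$ is explicit. It depends only on $k$ and on the ratio $\rho$ of the fastest to the slowest liquidation rate in the market, and $\lceil\pi^{-2}\log(4\rho)\log(12/\varepsilon)\rceil$ funds give $\theta_k\le1+\varepsilon$. If liquidity may vary over time, no choice of $k$ funds guarantees a smaller factor. The proof rests on a comparison theorem that orders baskets by their one-period trading costs. When drift and hedging demands are confined to $r$ portfolios, the loss from using $kr$ funds is bounded by a relative increase of the impact matrix that is exponentially small in $k$.

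Keywords: optimal basket liquidation, mutual fund theorem, cross-impact, stochastic dominance, Zolotarev numbers

JEL codes: C61, G11, G12

## 1 Introduction

A basket order may contain hundreds of assets, and it usually comes with a deadline. Unless the investor has constant absolute risk aversion (CARA), her best strategy in general reacts to the gains and losses made along the way. Dynamic programming then needs one state variable for each asset. This paper determines how many of these variables really matter.

Schöneborn (2016) found that one is enough if there is no deadline and no drift, coefficients are constant, and impact scales like a power. All investors then pass through the same sequence of portfolios and differ only in speed. He also showed that a deadline destroys this separation, even for two independent assets with linear impact. Time-varying liquidity and drift lie outside his theorem as well.

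We show that a mutual fund theorem takes its place. From the basket and the covariance and impact matrices we compute $k$ portfolios by solving $k-1$ linear systems. Without drift, restricting any risk-averse investor to these portfolios harms her less than enlarging her order by a factor $\theta_k$. This factor tends to one geometrically in $k$. It involves the market only through the spread of its liquidation rates, and the number of funds needed grows logarithmically in that spread. If the rates differ by a factor of at most 100, then four funds give $\theta_4<1.012$, however many assets there are. We prove that $\theta_k$ is the exact worst case over all models in our class. A second fund theorem covers drift, investment from cash and hedging.

The reason is a comparison theorem. One basket is easier to liquidate than another, for all risk-averse investors, deadlines and liquidity patterns, exactly when it is cheaper in a family of one-period problems. Funds that work well for a single trade therefore work well for every adaptive strategy.

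Our main assumption is that impact depends on the direction of trading through a single quadratic form. This includes the linear model of Almgren and Chriss (2001), its power-law version in Schöneborn (2016), and transient impact with a common decay kernel as in Mastromatteo, Benzaquen, Eisler, and Bouchaud (2017). It excludes sums of asset-by-asset power laws with non-quadratic exponent. We impose no constraints on positions before the deadline.

Earlier work on adaptive liquidation mostly concerns one asset; see Schied and Schöneborn (2009), Lorenz and Almgren (2011) and Min, Moallemi, and Maglaras (2022). For baskets with a deadline, Schied, Schöneborn, and Tehranchi (2010) show that CARA investors trade deterministically, and Lazgham (2018) studies the full-dimensional value function for more general utilities. Many assets can be handled under linear-quadratic criteria, as in Gârleanu and Pedersen (2016) and Ackermann, Kruse, and Urusov (2025), or in the limit of small impact, as in Moreau, Muhle-Karbe, and Soner (2017). In market making, Bergault and Guéant (2021) reduce the dimension through a low-rank approximation of the covariance matrix. We need no factor structure and no small parameter. We know of no earlier bound on the loss from a fixed number of funds under price impact that is uniform over preferences.

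We use three existing ideas. The first is the theorem of Ameur (2003) on operators between pairs of Hilbert spaces. The second is rational approximation with Zolotarev's nodes. Our funds span a rational Krylov space (see Druskin, Knizhnerman, and Zaslavsky (2009)), and the upper bound in Theorem 4.1 is a variant of known estimates for Markov functions; see Beckermann, Bisch, and Luce (2022) and the work of Gonchar and Braess cited there. The third is the removal of unrewarded noise, familiar from frictionless fund theorems such as those of Khanna and Kulldorff (1999) and Schachermayer, Sîrbu, and Taflin (2009).

Sections 2 and 3 describe the market and the investor. Section 4 treats the one-period problem and defines the funds. Section 5 contains the results on adaptive strategies. The proofs are collected in Appendix A.

## 2 Market model

We work on a filtered probability space with a standard Brownian motion $(B,W)$. The $n$-dimensional component $B$ drives prices. The component $W$, of any finite dimension, drives volatility and liquidity. We write $\mathbb H$ for the augmented filtration of $W$. The fundamental price follows

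$$d\tilde P_t=\nu_t\,\sigma\,dB_t ,$$

where $\sigma$ is an invertible $n\times n$ matrix and $\nu$ is a bounded, scalar, $\mathbb H$-predictable process. We set $\Sigma=\sigma\sigma^\top$. A drift is added at the end of Section 5.

The investor starts with a basket $x\in\mathbb R^n$ and has a deadline $T<\infty$. Trading at rate $\xi$, she holds

$$X_t=x-\int_0^t\xi_{t'}\,dt',\qquad X_T=0 .$$

Let $\Lambda$ be a symmetric positive definite impact matrix. We write $|z|_\Lambda^2=z^\top\Lambda z$ and $|z|_\Sigma^2=z^\top\Sigma z$. The impact cost is

$$C(\xi)=\int_0^T g_t(|\xi_t|_\Lambda)\,dt+\int_0^T\!\!\int_0^T D(t-t')\,\xi_t^\top\Lambda\xi_{t'}\,dt\,dt' . \tag{1}$$

Here $g_t(y)\in[0,\infty)$ is $\mathbb H$-predictable for each $y\ge 0$, and it is convex and nondecreasing in $y$. The kernel has the form $D(t)=\int\cos(ty)\,\mu(dy)$ for a finite nonnegative measure $\mu$, which may be zero. Linear symmetric permanent impact costs the same for all strategies, and we leave it out.

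We call $(T,\nu,g,D)$ the *environment* and $(\Lambda,\Sigma)$ the *market*. An environment is *deterministic linear* if $\nu\equiv1$, $D=0$ and $g_t(y)=\lambda(t)y^2$ for a positive step function $\lambda$. The choice $\lambda\equiv1$ is the model of Almgren and Chriss (2001).

The eigenvalues of $S=\Lambda^{-1}\Sigma$ are positive. We fix $0<a<b$ with

$$\operatorname{spec}(S)\subset[a,b],\qquad \rho:=\sqrt{b/a}. \tag{2}$$

With linear impact and no deadline, a mean-variance investor sells each eigenportfolio of $S$ at an exponential rate proportional to the square root of its eigenvalue. Thus $\rho$ bounds the ratio of the fastest to the slowest liquidation rate.

## 3 The investor's objective

A strategy is *admissible* if $\xi$ is progressively measurable, $X$ is bounded, $X_T=0$, and both $\int_0^T|\xi_t|\,dt$ and $C(\xi)$ are integrable. Its implementation shortfall is

$$L(\xi)=C(\xi)-\int_0^TX_t^\top d\tilde P_t .$$

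Terminal wealth is $M_0-L(\xi)$, where $M_0$ is the initial marked-to-market wealth. We hold $M_0$ fixed when comparing baskets.

A *utility function* is any nondecreasing concave $u:\mathbb R\to\mathbb R$. For a subspace $V\subset\mathbb R^n$ containing $x$, let

$$v_V(x)=\sup\big\{\mathbb E[u(M_0-L(\xi))]:\ \xi\text{ admissible},\ X_0=x,\ X_t\in V\text{ for all }t\big\},$$

and put $v=v_{\mathbb R^n}$. The vectors of a spanning set of $V$ are called *funds*. Trading a fund incurs the full impact of trading its constituents.

We write $L'\preceq L$ if $\mathbb E[h(L')]\le\mathbb E[h(L)]$ for all nondecreasing convex $h$. This is second-order stochastic dominance of the corresponding terminal wealths. It implies that $L'$ is weakly preferred under every utility function, and that its conditional value-at-risk is no larger at any level.

## 4 One-period trading and the choice of funds

Suppose first that the investor trades once, from $x$ to $z$, and then bears the risk of $z$. For $s>0$ and $x\in V$, let

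$$K_s^V(x)=\min_{z\in V}\big\{s|x-z|_\Lambda^2+|z|_\Sigma^2\big\},\qquad K_s=K_s^{\mathbb R^n}. \tag{3}$$

The unrestricted minimizer is $s(\Sigma+s\Lambda)^{-1}\Lambda x$. Our funds are the basket itself and $k-1$ of these minimizers.

To select them, let $\operatorname{dn}$ and $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ be the Jacobi elliptic functions with modulus $\sqrt{1-\rho^{-2}}$ and quarter period $\mathbf K$. Put $\bar s(\alpha)=a\operatorname{sc}^2(\alpha\mathbf K)$ for $0<\alpha<1$, and

$$s_j=\bar s\Big(\frac jk\Big)\quad(1\le j<k),\qquad t_j=\bar s\Big(\frac{2j-1}{2k}\Big)\quad(1\le j\le k).$$

The fund space is

$$V_k(x)=\operatorname{span}\big\{x,\ (\Sigma+s_1\Lambda)^{-1}\Lambda x,\ \dots,\ (\Sigma+s_{k-1}\Lambda)^{-1}\Lambda x\big\}. \tag{4}$$

For example, $k=2$ gives $s_1=\sqrt{ab}$.

The loss is expressed through Zolotarev's functions

$$Z_m(w)=\prod_{j=1}^m\frac{w-w_j}{w+w_j},\qquad w_j=\rho\operatorname{dn}\frac{(2j-1)\mathbf K}{2m},\qquad \eta_m=\max_{1\le w\le\rho}|Z_m(w)| .$$

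We use two known facts about them:

$$Z_m\Big(\rho\operatorname{dn}\frac{j\mathbf K}m\Big)=(-1)^j\eta_m\quad(0\le j\le m),\qquad \eta_m^2\le4\exp\Big(-\frac{\pi^2m}{\log4\rho}\Big). \tag{5}$$

See Akhiezer (1990, §§50–51) and Beckermann and Townsend (2017, Section 3), where $\eta_m^2$ is the Zolotarev number of the intervals $[-\rho,-1]$ and $[1,\rho]$. We define

$$\theta_k=\Big(\frac{1+\eta_{2k}}{1-\eta_{2k}}\Big)^2. \tag{6}$$

**Theorem 4.1.** *Let $k\ge1$.*

*(a) In every market satisfying (2), we have $K_s^{V_k(x)}(x)\le\theta_k^2K_s(x)$ for all $x$ and all $s>0$.*

*(b) For each $r\ge1$ there are a market with $(k+1)r$ assets satisfying (2) and an $r$-dimensional subspace $U$ with the following property. For every subspace $V$ with $U\subset V\ne\mathbb R^{(k+1)r}$, there are $x\in U\setminus\{0\}$ and $t\in\{t_1,\dots,t_k\}$ such that $K_t^V(x)\ge\theta_k^2K_t(x)$.*

## 5 Adaptive liquidation with a few funds

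The function $s\mapsto K_s(x)$ refers to neither time nor preferences. It nevertheless decides which of two baskets is easier to liquidate.

**Theorem 5.1** (Comparison theorem). *Let $x$ be a basket in a market $(\Lambda,\Sigma)$ and $y$ a basket in a market $(\hat\Lambda,\hat\Sigma)$, possibly with a different number of assets. Mark quantities of the second market with a hat. In the model of Section 2, the following are equivalent.*

*(a) $\hat K_s(y)\le K_s(x)$ for all $s>0$.*

*(b) In every environment, for each admissible strategy $\xi$ for $x$ there is an admissible strategy $\zeta$ for $y$ with $\hat L(\zeta)\preceq L(\xi)$.*

*(c) For $u(M)=-e^{-2M}$, we have $\hat v(y)\ge v(x)$ in every deterministic linear environment with $T=1$.*

In Schöneborn (2016), a basket affects expected utility only through its infinite-horizon mean-variance cost. With linear impact, this cost is a constant multiple of $\int_0^\infty K_s(x)s^{-3/2}ds$. Theorem 5.1 identifies what replaces this single number once deadlines and changing liquidity are allowed.

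We can now state the main result.

**Theorem 5.2** (Mutual fund theorem). *Consider the model of Section 2 under (2). Let $x\in\mathbb R^n$, $k\ge1$ and $V=V_k(x)$. In every environment, for each admissible strategy $\xi$ for the basket $\theta_kx$ there is an admissible strategy $\zeta$ for $x$ that stays in $V$ and satisfies $L(\zeta)\preceq L(\xi)$. In particular, for every utility function,*

$$v(\theta_kx)\le v_V(x)\le v(x). \tag{7}$$

*For $0<\varepsilon\le1$, we have $\theta_k\le1+\varepsilon$ whenever $k\ge\pi^{-2}\log(4\rho)\log(12/\varepsilon)$.*

The strategy $\zeta$ does not depend on $u$. It uses only $W$ and the noise in the prices of the funds. Equations (5) and (6) give the following upper bounds for $\theta_k-1$.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $\rho=10$ | 3.9% | 0.27% | 0.02% | 0.002% |
| $\rho=100$ | 35% | 5.9% | 1.2% | 0.22% |
| $\rho=1000$ | 112% | 26% | 7.1% | 2.2% |

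In an application, one computes (4) and diagonalizes $\Lambda$ and $\Sigma$ simultaneously on $V$. What remains is a liquidation problem with at most $k$ uncorrelated assets and identity impact matrix. Preferences and deadline enter only at this second stage. Applying (7) to $x/\theta_k$ gives

$$v_V(x)\le v(x)\le v_V(x/\theta_k),$$

so the small problem bounds the value of the large one from both sides.

No other choice of funds has a better guarantee, even if we only ask that it serve CARA investors. For $u(M)=-e^{-2M}$, define the certainty-equivalent cost $J_V(x)$ by $v_V(x)=u(M_0-J_V(x))$, and put $J=J_{\mathbb R^n}$.

**Theorem 5.3** (Sharpness). *For all $0<a<b$ and $k\ge1$, there are a market with $k+1$ assets satisfying (2) and a basket $x$ such that the following hold for $u(M)=-e^{-2M}$ and every subspace $V\ni x$ of dimension at most $k$.*

*(a) For each $\theta\in[1,\theta_k)$ there is a deterministic linear environment in which $v_V(x)<v(\theta x)$.*

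*(b) In the deterministic linear environment with $\lambda\equiv1$, there is a deadline for which*

$$J_V(x)\ge\big(1+c\,k^{-2}(\theta_k^2-1)\big)J(x).$$

*The constant $c>0$ depends only on $\rho$.*

By part (a), $\theta_k$ is the smallest constant for which (7) can hold. Part (b) shows that its exponential rate is already correct for constant coefficients. Since $\theta_k>1$, no fixed number of funds gives exact separation in all markets.

For power-law impact, the guarantee can also be stated for the shortfall itself.

**Corollary 5.4.** *In the setting of Theorem 5.2, suppose that $C(c\xi)=c^pC(\xi)$ for all $c>0$ and some $p\ge1$. For each admissible strategy $\xi$ for $x$, there is an admissible strategy $\zeta$ for $x$ that stays in $V_k(x)$ and satisfies $L(\zeta)\preceq\theta_k^pL(\xi)$. Hence the funds achieve the minimal conditional value-at-risk, at any level, up to the factor $\theta_k^p$.*

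We finally allow for drift and hedging. Fix a subspace $U$ of dimension $r$ that contains the initial position. Let $\Pi_U$ be the Euclidean orthogonal projection onto $\sigma^\top U$, so that $\Pi_UB$ drives the prices of the portfolios in $U$. In the *extended model*, $\mathbb H$ is the augmented filtration of $(\Pi_UB,W)$, and

$$d\tilde P_t=\Sigma X^*_t\,dt+\nu_t\sigma\,dB_t,\qquad L(\xi)=\Phi+C(\xi)-\int_0^TX_t^\top d\tilde P_t . \tag{8}$$

Here $X^*$ is $U$-valued and $\mathbb H$-predictable with $\mathbb E\int_0^T|X_t^*|\,dt<\infty$. The liability $\Phi$ is integrable and $\mathcal H_T$-measurable. Both are now part of the environment, and $\nu$ and $g$ may depend on the enlarged filtration.

The investment problem of Merton (1971), with constant drift and a start from cash, has $r=1$. So has the hedging of a claim on one driftless index from a zero position. Liquidation of a basket under a constant drift has $r\le2$.

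For $k\ge2$ put $s_j'=\bar s\big(\frac{2j-1}{2k-2}\big)$ and

$$V_k'(U)=U+\sum_{j=1}^{k-1}(\Sigma+s_j'\Lambda)^{-1}\Lambda U,\qquad \gamma_k=\Big(1-\frac{16\,\eta_{k-1}^2}{(1-\eta_{k-1})^4}\Big)^{-1}. \tag{9}$$

We use $\gamma_k$ only when $\eta_{k-1}<3-2\sqrt2$, which makes the bracket positive.

**Theorem 5.5.** *Consider the extended model under (2). Let $k\ge2$ satisfy $\eta_{k-1}<3-2\sqrt2$, and let $V=V_k'(U)$, a space of dimension at most $kr$.*

*(a) Take any environment, any $x\in U$ and any admissible strategy for $x$ in the market $(\gamma_k\Lambda,\Sigma)$, with shortfall $L$. In the market $(\Lambda,\Sigma)$ there is an admissible strategy for $x$ that stays in $V$ and has shortfall $L'\preceq L$.*

*(b) In the market of Theorem 4.1(b), no subspace containing $U$ of dimension less than $(k+1)r$ has property (a) with a factor $\gamma\in[1,\theta_k^2)$ in place of $\gamma_k$.*

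The comparison in (a) changes only the impact matrix. Expected returns, volatility and the liability stay as they are. For $\rho=100$ we have $\gamma_6<1.02$, so that using $6r$ funds costs less than a 2% increase of $\Lambda$. By (5), $\gamma_k-1$ decays geometrically in $k$. Unlike $\theta_k$, the constant $\gamma_k$ is not claimed to be exact.

## A Proof of results

The proofs come in four parts. We first establish the one-period estimates. We then turn them into linear maps that control impact and risk simultaneously. The third part converts such maps into dominating strategies. The last part treats CARA investors and completes the proofs of the theorems in Section 5.

### A.1 One-period estimates

In a $\Lambda$-orthonormal eigenbasis of $S$ with eigenvalues $\kappa_i$, we have $|z|_\Lambda^2=\sum z_i^2$ and $|z|_\Sigma^2=\sum\kappa_iz_i^2$. The identity

$$s(1-\varphi)^2+\kappa\varphi^2=\frac{s\kappa}{\kappa+s}+(\kappa+s)\Big(\varphi-\frac s{\kappa+s}\Big)^2 \tag{10}$$

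gives

$$K_s(x)=\sum_ix_i^2\,\frac{s\kappa_i}{\kappa_i+s}. \tag{11}$$

The same formula holds for $K^V_s$, with $\dim V$ terms, after the two forms are diagonalized on $V$. In particular these functions are continuous in $s$, so it is enough to prove inequalities between them for all but finitely many $s$. Note also that $(\Sigma+s\Lambda)^{-1}\Lambda=(S+s)^{-1}$.

**Lemma A.1.** *Let $p_1,\dots,p_{k-1}>0$ be distinct and $Q(\kappa)=\prod_j(\kappa+p_j)$. Suppose that $V$ contains $x$ and all $(S+p_j)^{-1}x$. Let $\psi(\kappa)=P(\kappa)/(\kappa Q(\kappa))$ with a real polynomial $P$ of degree at most $k$. If $s>0$ is none of the $p_j$ and $\psi(-s)\ne0$, then*

$$K_s^V(x)\le K_s(x)+\sum_ix_i^2\,\frac{\kappa_i^2}{\kappa_i+s}\,\frac{\psi(\kappa_i)^2}{\psi(-s)^2}. \tag{12}$$

*Proof.* The function

$$\varphi(\kappa)=\frac{s+\kappa\psi(\kappa)/\psi(-s)}{\kappa+s}$$

has a removable singularity at $-s$ and is bounded at infinity. Its other poles are simple and lie among the $-p_j$. It is therefore a linear combination of $1$ and the functions $1/(\kappa+p_j)$, so $z=\varphi(S)x$ lies in $V$. Insert this $z$ into (3) and use (10). $\square$

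Below we use the substitution

$$w^2=\frac{b-\kappa}{a-\kappa}. \tag{13}$$

Even rational functions of $w$ are rational functions of $\kappa$. The interval $[a,b]$ corresponds to the imaginary axis together with $w=\infty$. The point $\kappa=-s$ corresponds to $w(s)=\sqrt{(b+s)/(a+s)}$, which decreases from $\rho$ to $1$ as $s$ runs from $0$ to $\infty$. The relations between the Jacobi functions give $w(\bar s(\alpha))=\rho\operatorname{dn}(\alpha\mathbf K)$.

*Proof of Theorem 4.1.* Write $\theta=\theta_k$. With the zeros $w_j$ of $Z_{2k}$, decompose $\prod_j(w+w_j)=p(w^2)+wq(w^2)$, where $\deg p=k$ and $\deg q=k-1$. Then

$$F(w):=\frac{1+Z_{2k}(w)}{1-Z_{2k}(w)}=\frac{p(w^2)}{wq(w^2)} .$$

By (5) and (6),

$$\theta^{-1}\le F(w(s))^2\le\theta\qquad(0\le s\le\infty). \tag{14}$$

The upper bound is attained at $0,s_1,\dots,s_{k-1},\infty$. The lower bound is attained at the points $t_1,\dots,t_k$, which lie between them.

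(a) Define the polynomials $P(\kappa)=(a-\kappa)^kp(w^2)$ and $N(\kappa)=(a-\kappa)^{k-1}q(w^2)$. Then $F^2=P^2/\big((a-\kappa)(b-\kappa)N^2\big)$. Consider

$$\Delta(\kappa)=P^2+\theta(\kappa-a)(b-\kappa)N^2=P^2\,(1-\theta F^{-2}).$$

Since $F(1)^2=\theta$, this polynomial has degree at most $2k-1$. It vanishes at $0$. It has a double zero at each $-s_j$, because $F^2$ has an interior maximum there. With $Q=\prod_j(\kappa+s_j)$, it follows that $\Delta=c\kappa Q^2$. On $[a,b]$ we have $\Delta\ge P^2$, so $c>0$.

Put $\psi=P/(\kappa Q)$. The inequality $\Delta\ge P^2$ says that $\kappa\psi(\kappa)^2\le c$ on $[a,b]$. For $s>0$, (14) gives

$$csQ(-s)^2=P(-s)^2\big(\theta F(w(s))^{-2}-1\big)\le(\theta^2-1)P(-s)^2 .$$

Hence $s\psi(-s)^2\ge c/(\theta^2-1)$ when $s$ is not one of the $s_j$. The $i$th term of the sum in (12) is thus at most $(\theta^2-1)x_i^2s\kappa_i/(\kappa_i+s)$. Together with (11), this proves (a).

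(b) The functions $F$ and $1/F$ are real and odd. They have positive real part for $\operatorname{Re}w>0$, since $|Z_{2k}|<1$ there. By the reactance theorem of Foster (1924), every rational function with these properties is a nonnegative combination of $w$, $1/w$ and terms $w/(w^2+y^2)$ with $y>0$. For $F$ there are $k-1$ terms of the last kind. For $1/F$ there are $k$ of them, and the terms $w$ and $1/w$ are absent.

Put $w=w(s)$ and divide by $\sqrt{(a+s)(b+s)}$. The three kinds of terms become

$$\frac1{s+a},\qquad\frac1{s+b},\qquad\frac1{(s+b)+y^2(s+a)} .$$

Consequently

$$G(s):=\frac{F(w(s))}{\sqrt{(a+s)(b+s)}}=\sum_{i=0}^k\frac{c_i}{s+\kappa_i},\qquad \tilde G(s):=\frac{G(s)}{F(w(s))^2}=\sum_{i=1}^k\frac{\tilde c_i}{s+\tilde\kappa_i},$$

with nonnegative coefficients and $\kappa_i,\tilde\kappa_i\in[a,b]$. In the market $\Lambda=I$, $\Sigma=\operatorname{diag}(\kappa_0,\dots,\kappa_k)$, the basket with entries $\sqrt{c_i/\kappa_i}$ has $K_s=sG(s)$. Take the direct sum of $r$ copies of this market, and let $U$ be spanned by the $r$ copies of the basket.

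Let $V\supset U$ have dimension $d<(k+1)r$. In the given basis of $U$, the quadratic form $K_s^V/s$ has a matrix

$$G_V(s)=\sum_{i=1}^d\frac{y_iy_i^\top}{s+\kappa_i'},\qquad y_i\in\mathbb R^r,\ \kappa_i'>0 .$$

Restricting the minimum in (3) can only raise it, so $G_V(s)\ge G(s)I$.

Suppose that the assertion fails. Then $\theta^2G(t_j)I-G_V(t_j)$ is positive definite for each $j$. Since $\tilde G(t_j)=\theta G(t_j)$, we can choose $c'>1/\theta$ such that

$$E(s)=c'G_V(s)-\tilde G(s)I$$

is negative definite at every $t_j$. On the other hand, $E(s)\ge\big(c'-F(w(s))^{-2}\big)G(s)I$. So $E$ is positive definite at every $s_j$, for small $s$, and for large $s$.

Each of the $r$ ordered eigenvalues of $E$ therefore vanishes in each of $2k$ disjoint intervals. The order of a zero of $\det E$ is at least the dimension of the kernel of $E$ there. Hence $\det E$ has at least $2kr$ positive zeros, counted with multiplicity.

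However, $E$ is a sum of $d+kr$ constant matrices of rank at most one, each divided by a linear function of $s$. By the Cauchy-Binet formula, $\det E$ times the product of these linear functions is a polynomial of degree at most $d+kr-r<2kr$. This polynomial is not identically zero, and we have a contradiction. $\square$

Theorem 5.5 needs an estimate in which only the impact term is enlarged.

**Proposition A.2.** *Under the assumptions of Theorem 5.5, we have $K_s^V(x)\le K_{\gamma_ks}(x)$ for all $x\in U$ and $s>0$.*

*Proof.* Write $\eta=\eta_{k-1}$ and $\gamma=\gamma_k$. Fix $s>0$ different from the $s_j'$, and let $\bar w=w(s)\in(1,\rho)$. Define

$$\beta(w)=Z_{k-1}(w)\frac{w-\rho}{w+\rho},\qquad H(w)=\beta(w)\frac{w+\bar w}{w+1},\qquad y=\frac{w^2-\bar w^2}{w^2-1}=\frac{\kappa+s}{a+s}.$$

Put $\delta=|\beta(\bar w)|$, so that $0<\delta\le\eta$. Since $\beta(w)\beta(-w)=1$, we have $H(w)H(-w)=y$. Therefore

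$$\psi=\frac1{H(w)}+\frac1{H(-w)}-\frac{H(\bar w)}y=\frac1{H(w)}+\frac{H(w)-H(\bar w)}y$$

is a real rational function of $\kappa$. By the second expression, its only poles in the closed right half-plane, including $w=\infty$, are the simple zeros of $\beta$. These correspond to $\kappa=0$ and $\kappa=-s_j'$. In particular $\psi$ is finite at $w=1$, which corresponds to $\kappa=\infty$. So $\psi$ has the form required in Lemma A.1, with $p_j=s_j'$.

For $\kappa\in[a,b]$ we have $|H(\pm w)|^2=y\ge1$. Also $|H(\bar w)|\le2\delta$. The first expression for $\psi$ gives

$$y\,\psi(\kappa)^2\le4(1+\delta)^2 . \tag{15}$$

At $\kappa=-s$, the second expression gives $\psi(-s)=1/H(\bar w)+H'(\bar w)(\bar w^2-1)/(2\bar w)$. With $c=(\bar w-1)/(\bar w+1)\in(0,1)$, this reads

$$H(\bar w)\psi(-s)=1+2c\bar w\beta(\bar w)\beta'(\bar w)-c^2\delta^2 .$$

The function $\beta$ maps the right half-plane into the unit disc. The Schwarz-Pick lemma yields $2\bar w|\beta'(\bar w)|\le1-\delta^2$, and so

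$$H(\bar w)\psi(-s)\ge(1-\delta^2)(1-\delta)>0 . \tag{16}$$

Finally, $(a+s)/s=(\rho^2-1)/(\rho^2-\bar w^2)$. Therefore

$$\frac{a+s}sH(\bar w)^2=Z_{k-1}(\bar w)^2\,\frac{(\rho^2-1)(\rho-\bar w)}{(\rho+\bar w)^3}\,\frac{4\bar w^2}{(\bar w+1)^2}\le4\eta^2 . \tag{17}$$

Combining (15), (16) and (17), we find for $\kappa\in[a,b]$ that

$$\frac{(\kappa+s)\psi(\kappa)^2}{s\,\psi(-s)^2}\le\frac{16\eta^2}{(1-\delta)^4}\le1-\frac1\gamma .$$

Since $\kappa+\gamma s\le\gamma(\kappa+s)$, it follows that

$$\frac{\kappa^2}{\kappa+s}\frac{\psi(\kappa)^2}{\psi(-s)^2}\le\frac{(\gamma-1)s\kappa^2}{(\kappa+s)(\kappa+\gamma s)}=\frac{\gamma s\kappa}{\kappa+\gamma s}-\frac{s\kappa}{\kappa+s}.$$

Lemma A.1 and (11) complete the proof. $\square$

### A.2 Linear maps that control impact and risk

**Theorem A.3** (Ameur (2003)). *Let $(\Lambda,\Sigma)$ and $(\hat\Lambda,\hat\Sigma)$ be pairs of positive definite forms on $\mathbb R^n$ and $\mathbb R^m$. If $\hat K_s(y)\le K_s(x)$ for all $s>0$, there is a linear map $R:\mathbb R^n\to\mathbb R^m$ with $Rx=y$ and*

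$$|Rz|_{\hat\Lambda}\le|z|_\Lambda,\qquad|Rz|_{\hat\Sigma}\le|z|_\Sigma\qquad\text{for all }z .$$

This is the finite-dimensional case of Theorem 2.1 in the survey Ameur (2014), whose functional $K(t,x)$ equals $tK_{1/t}(x)$ in our notation. Section 2.6 of the survey explains the passage from complex to real scalars.

In the extended model, the map must also preserve all covariances with the portfolios in $U$. We construct it directly.

**Proposition A.4.** *Under the assumptions of Theorem 5.5, there is a linear map $R:\mathbb R^n\to V$ such that, for every $z$, the vector $z-Rz$ is $\Sigma$-orthogonal to $U$ and*

$$|Rz|_\Lambda^2\le\gamma_k|z|_\Lambda^2,\qquad|Rz|_\Sigma\le|z|_\Sigma .$$

*Moreover, $Rx=x$ for $x\in U$.*

*Proof.* Write $\gamma=\gamma_k$. For $z\in\mathbb R^n$, let $V(z)$ be the set of $y\in V$ for which $z-y$ is $\Sigma$-orthogonal to $U$. It contains the $\Sigma$-orthogonal projection of $z$ onto $U$. We first show that, for all $\alpha_0,\alpha_1\ge0$, some $y\in V(z)$ satisfies

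$$\alpha_0|y|_\Lambda^2+\alpha_1|y|_\Sigma^2\le\gamma\alpha_0|z|_\Lambda^2+\alpha_1|z|_\Sigma^2 . \tag{18}$$

Let $s>0$, and let $y$ minimize $s|y|_\Lambda^2+|y|_\Sigma^2$ over $V(z)$. There is a Lagrange multiplier $x\in U$ such that $y$ minimizes $s|y|_\Lambda^2+|x-y|_\Sigma^2$ over all of $V$. Proposition A.2 gives

$$s|y|_\Lambda^2+|x-y|_\Sigma^2=K_s^V(x)\le K_{\gamma s}(x)\le\gamma s|z|_\Lambda^2+|x-z|_\Sigma^2 .$$

Since $x^\top\Sigma y=x^\top\Sigma z$, this is (18) for $\alpha_0/\alpha_1=s$. The vectors $y$ stay bounded as $s\to0$ or $s\to\infty$, and their limit points settle the remaining cases.

Let $\mathcal R$ be the nonempty affine space of linear maps $R$ with $Rz\in V(z)$ for all $z$. For $R\in\mathcal R$ and positive semidefinite matrices $A_0,A_1$ with $\operatorname{tr}A_0+\operatorname{tr}A_1=1$, put

$$f(R;A_0,A_1)=\operatorname{tr}\big(A_0(R^\top\Lambda R-\gamma\Lambda)\big)+\operatorname{tr}\big(A_1(R^\top\Sigma R-\Sigma)\big).$$

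Two positive semidefinite matrices can be diagonalized simultaneously by congruence. So there is a basis $z_1,\dots,z_n$ with $A_l=\sum_i\alpha_{l,i}z_iz_i^\top$ and $\alpha_{l,i}\ge0$. Choosing each $Rz_i$ according to (18) gives a map $R\in\mathcal R$ with $f(R;A_0,A_1)\le0$.

The function $f$ is convex in $R$ and linear in $(A_0,A_1)$, which ranges over a compact convex set. The minimax theorem gives $\inf_R\max_{A_0,A_1}f\le0$. The maximum is a continuous and coercive function of $R$, so the infimum is attained. A minimizer satisfies both norm inequalities.

For $x\in U$, orthogonality gives $|x|_\Sigma^2+|Rx-x|_\Sigma^2=|Rx|_\Sigma^2\le|x|_\Sigma^2$. Hence $Rx=x$. $\square$

These maps act on costs in a simple way. The second term of (1) equals

$$\int\Big(\Big|\int_0^T\cos(ty)\xi_t\,dt\Big|_\Lambda^2+\Big|\int_0^T\sin(ty)\xi_t\,dt\Big|_\Lambda^2\Big)\mu(dy). \tag{19}$$

Hence, if $|Rz|_{\hat\Lambda}\le|z|_\Lambda$ for all $z$, then on every path

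$$\hat C(R\xi)\le C(\xi). \tag{20}$$

### A.3 From linear maps to dominating strategies

The strategy $RX$ has no more cost and no more variance than $X$. This alone does not make it better, because it is exposed to different price shocks from those to which it reacts. We correct this by rotating the Brownian motion and then averaging out the surplus noise.

**Lemma A.5.** *Consider the extended model, allowing $U=\{0\}$, and let $V\supset U$. Let $X$ be a bounded progressively measurable process and $\bar C$ an integrable random variable. Let $Y$ be the position of an admissible $V$-valued strategy with rate $\zeta$. Suppose that $C(\zeta)\le\bar C$, that $|Y_t|_\Sigma\le|X_t|_\Sigma$, and that $X_t-Y_t$ is $\Sigma$-orthogonal to $U$.*

*Then there is an admissible $V$-valued strategy for $Y_0$, given by a predictable functional of $(\Pi_VB,W)$, whose shortfall $L'$ satisfies*

$$L'\preceq L:=\Phi+\bar C-\int_0^TX_t^\top d\tilde P_t .$$

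*Proof.* Enlarge the probability space by an independent scalar Brownian motion $B^0$. Put $\delta_t=(|X_t|_\Sigma^2-|Y_t|_\Sigma^2)^{1/2}$. The vectors $(\sigma^\top X_t,0)$ and $(\sigma^\top Y_t,\delta_t)$ in $\mathbb R^{n+1}$ have equal length. Their difference is orthogonal to $\sigma^\top U\times\{0\}$.

Let $O_t$ be the reflection in the hyperplane orthogonal to this difference, or the identity if the difference is zero. It exchanges the two vectors and fixes $\sigma^\top U\times\{0\}$ pointwise. Define

$$(\hat B,\hat B^0)=\int_0^\cdot O_t\,d(B_t,B_t^0).$$

By Lévy's characterization, $(\hat B,\hat B^0,W)$ is a standard Brownian motion in the underlying filtration. We have $\Pi_U\hat B=\Pi_UB$, so the environment is the same functional of $(\Pi_U\hat B,W)$ as of $(\Pi_UB,W)$. Furthermore $X_t^\top\Sigma X_t^*=Y_t^\top\Sigma X_t^*$, since $X^*_t\in U$. It follows that

$$L=\Phi+\bar C-\int_0^TY_t^\top\big(\Sigma X_t^*dt+\nu_t\sigma\,d\hat B_t\big)-\int_0^T\nu_t\delta_t\,d\hat B_t^0 . \tag{21}$$

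Let $\mathbb G\supset\mathbb H$ be the augmented filtration of $(\Pi_V\hat B,W)$. The increments of this process after $t$ are independent of all information at time $t$. There is therefore a $\mathbb G$-predictable process $\bar\zeta$ with

$$\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal G_t]=\mathbb E[\zeta_t\mid\mathcal G_T]\qquad\text{for almost every }t.$$

Its position is $\bar Y_t=\mathbb E[Y_t\mid\mathcal G_T]$. This process is bounded and $V$-valued, starts at $Y_0$ and ends at $0$. The conditional Jensen inequality, applied to $g_t(|\cdot|_\Lambda)$ and to (19), gives $C(\bar\zeta)\le\mathbb E[\bar C\mid\mathcal G_T]$.

Since $Y$ is $V$-valued, its stochastic integral in (21) involves only $\Pi_V\hat B$. We have

$$\mathbb E\Big[\int_0^T\nu_tY_t^\top\sigma\,d\hat B_t\,\Big|\,\mathcal G_T\Big]=\int_0^T\nu_t\bar Y_t^\top\sigma\,d\hat B_t,\qquad\mathbb E\Big[\int_0^T\nu_t\delta_t\,d\hat B^0_t\,\Big|\,\mathcal G_T\Big]=0 .$$

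To check these identities, multiply by a square integrable $\mathcal G_T$-measurable variable. Represent that variable as a constant plus a stochastic integral against $(\Pi_V\hat B,W)$, and apply Itô's isometry.

Taking conditional expectations in (21), we obtain

$$\bar L:=\Phi+C(\bar\zeta)-\int_0^T\bar Y_t^\top\big(\Sigma X_t^*dt+\nu_t\sigma\,d\hat B_t\big)\le\mathbb E[L\mid\mathcal G_T].$$

Jensen's inequality now gives $\bar L\preceq L$.

Finally, $\bar\zeta$ is a predictable functional of $(\Pi_V\hat B,W)$. Apply the same functional to $(\Pi_VB,W)$, which has the same law. This yields an admissible strategy on the original space whose shortfall has the law of $\bar L$. $\square$

### A.4 CARA investors and conclusion of the proofs

The first assertion of the next lemma uses the change of measure of Schied, Schöneborn, and Tehranchi (2010).

**Lemma A.6.** *Let $u(M)=-e^{-2M}$ and $x\in V$. In a deterministic linear environment,*

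$$J_V(x)=\inf\int_0^T\big(\lambda(t)|\xi_t|_\Lambda^2+|X_t|_\Sigma^2\big)\,dt, \tag{22}$$

*where the infimum runs over deterministic $V$-valued strategies for $x$. Moreover, for each $s>0$ there is a family of such environments with $T=1$, indexed by $h\in(0,\frac12)$ and independent of the market, of $V$ and of $x$, along which $J_V(x)\to K_s^V(x)$ as $h\to0$.*

*Proof.* For an admissible strategy, $X$ is bounded. Thus $\exp\big(-2\int_0^TX^\top\sigma\,dB-2\int_0^T|X|_\Sigma^2dt\big)$ is the density of a probability measure $\mathbb Q$, and

$$\mathbb E\big[e^{2L(\xi)}\big]=\mathbb E_{\mathbb Q}\Big[\exp\Big(2\int_0^T\big(\lambda|\xi|_\Lambda^2+|X|_\Sigma^2\big)dt\Big)\Big].$$

On each path the integral is at least the infimum in (22). For a deterministic strategy it is constant. This proves (22).

For the second assertion, take $\lambda=sh$ on $[0,h]$, $\lambda=1/h$ on $(h,1-h)$, and $\lambda=h^2$ on $[1-h,1]$. Move linearly from $x$ to $z\in V$ on the first interval, wait during the second, and move linearly to $0$ on the third. The cost is $s|x-z|_\Lambda^2+|z|_\Sigma^2+O(h)$. Hence $\limsup J_V(x)\le K_s^V(x)$.

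Conversely, consider a strategy whose cost is at most $c:=K_s^V(x)+1$, and put $z=X_h$. By the Cauchy-Schwarz inequality, the first interval contributes at least $s|x-z|_\Lambda^2$. In particular $z$ is bounded independently of $h$. The same inequality gives $|X_t-z|_\Lambda^2\le ch$ on the second interval, which therefore contributes at least $|z|_\Sigma^2-O(\sqrt h)$. So the cost is at least $K_s^V(x)-O(\sqrt h)$. $\square$

*Proof of Theorem 5.1.* Assume (a), and take $R$ from Theorem A.3. Let $\xi$ be admissible for $x$, with position $X$. Form the direct sum of the two markets, driven by independent Brownian motions. Apply Lemma A.5 with $U=\{0\}$, with $V$ the second summand, with the processes $(X,0)$ and $(0,RX)$, and with $\bar C=C(\xi)$. Its hypotheses hold by Theorem A.3 and (20). The resulting strategy uses only $W$ and the Brownian motion of the second market. This proves (b).

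Statement (c) is immediate from (b). If (c) holds, then $\hat J(y)\le J(x)$ in each environment of Lemma A.6. Letting $h\to0$ gives (a). $\square$

*Proof of Theorem 5.2.* The space $V$, with the restrictions of $\Lambda$ and $\Sigma$, is a market driven by $\Pi_VB$. By Theorem 4.1(a),

$$K_s^V(x)\le\theta_k^2K_s(x)=K_s(\theta_kx).$$

Theorem 5.1 gives the dominating strategy and hence the first inequality in (7). The second inequality holds because $v_V$ is a supremum over fewer strategies.

Under the stated condition on $k$, (5) gives $\eta_{2k}\le\varepsilon/6$. Then $\theta_k-1=4\eta_{2k}/(1-\eta_{2k})^2\le\varepsilon$. $\square$

*Proof of Theorem 5.3.* Take the market of Theorem 4.1(b) with $r=1$, and let $x$ span $U$. Given $V$, choose $t\in\{t_1,\dots,t_k\}$ with $K_t^V(x)\ge\theta_k^2K_t(x)$.

(a) For $\theta<\theta_k$ we have $K_t^V(x)>K_t(\theta x)$. By Lemma A.6, $J_V(x)>J(\theta x)$ for small $h$. This means $v_V(x)<v(\theta x)$.

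(b) Let $\lambda\equiv1$ and $T=\pi/\sqrt t$. In diagonal coordinates, (22) separates into scalar problems. Their minimizers are $x_i\sinh(\sqrt{\kappa_i}(T-\cdot))/\sinh(\sqrt{\kappa_i}T)$. With $z_i=T\sqrt{\kappa_i}$, this gives $TJ(x)=\sum_ix_i^2z_i\coth z_i$, and the same computation applies on $V$. The expansion $z\coth z=1+2\sum_{l\ge1}z^2/(z^2+\pi^2l^2)$ yields

$$TJ_V(x)=|x|_\Lambda^2+2\sum_{l\ge1}\frac{K^V_{l^2t}(x)}{l^2t},$$

and likewise for $J$. Each term for $V$ is at least the corresponding unrestricted term. Keeping only $l=1$ in the difference, we obtain

$$T\big(J_V(x)-J(x)\big)\ge2(\theta_k^2-1)\sum_ix_i^2\frac{z_i^2}{z_i^2+\pi^2},\qquad TJ(x)\le\sum_ix_i^2(1+z_i).$$

The function $\operatorname{sc}$ increases on $(0,\mathbf K)$ from a simple zero to a simple pole. Hence $1/(c_1k)\le z_i\le c_1k$ for a constant $c_1$ that depends only on $\rho$. On this range, $z^2/\big((z^2+\pi^2)(1+z)\big)$ is at least a constant multiple of $k^{-2}$. This proves (b). $\square$

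*Proof of Corollary 5.4.* By Theorems 4.1(a) and A.3, there is a linear map $R$ into $V_k(x)$ with $Rx=x$ whose norm is at most $\theta_k$ for both $|\cdot|_\Lambda$ and $|\cdot|_\Sigma$. Then $C(R\xi)\le C(\theta_k\xi)=\theta_k^pC(\xi)$ and $|RX_t|_\Sigma\le|\theta_k^pX_t|_\Sigma$. Apply Lemma A.5 with $U=\{0\}$ to the processes $\theta_k^pX$ and $RX$, with $\bar C=\theta_k^pC(\xi)$. The last assertion follows because conditional value-at-risk is positively homogeneous and monotone for $\preceq$. $\square$

*Proof of Theorem 5.5.* (a) Let $X$ be the given position and $\bar C$ its cost under the impact matrix $\gamma_k\Lambda$. Take $R$ from Proposition A.4 and put $Y=RX$. Then $Y_0=x$ and $Y_T=0$. By (20), the cost of $Y$ under $\Lambda$ is at most $\bar C$. The other hypotheses of Lemma A.5 are contained in Proposition A.4, and the lemma gives the required strategy.

(b) Suppose that a subspace $V\supset U$ has property (a) with a factor $\gamma\ge1$. Apply this property with $X^*=0$ and $\Phi=0$ in the environments of Lemma A.6. Letting $h\to0$, we find

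$$K_s^V(x)\le K_{\gamma s}(x)\le\gamma K_s(x)\qquad\text{for all }x\in U,\ s>0 .$$

If $\dim V<(k+1)r$, Theorem 4.1(b) forces $\gamma\ge\theta_k^2$. $\square$
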